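\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tp}{^{\top}}
\newcommand{\ws}{w^{\star}}
\newcommand{\tV}{\widetilde V}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\hL}{\widehat\Lambda}

\title{Sketched Linear Bandits with Many Actions:\\ Fourth-Root Dependence on the Dimension and the Spectral Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

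\begin{document}
\maketitle

\begin{abstract}
Linear bandit algorithms based on a sketch of size $m$ spend $\mathcal O(md)$ time per action in dimension $d$, but their regret bounds become linear in the horizon $T$ when the spectral tail $\Lambda_m$ of the selected actions is heavy. We give an algorithm with the same cost, up to logarithmic factors, whose regret on any fixed sequence of decision sets is $\tO\big(\sqrt{mT}+(\Lambda_m\min\{d,\Lambda_m\})^{1/4}\sqrt T\big)$. The number of actions enters only through logarithms. In particular, $\tO(d)$ memory suffices for regret $\tO(d^{1/4}T^{3/4})$ whatever the spectrum. We also prove that, at polynomial horizons, both fourth roots are optimal among all policies with nearly linear memory.
\end{abstract}

\section{Introduction}
In a contextual bandit problem, a learner is repeatedly shown a list of options, picks one, and is told the payoff of that option alone. In applications such as recommendation, the list is long and so is the description of each option. The time and memory spent in a round then limit which algorithms can be used.

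We work in the stochastic linear model \citep{auer}. In round $t$ the learner picks $x_t$ from a set $D_t\subset\R^d$ of at most $K$ actions and receives $Y_t=x_t\tp\ws+\eta_t$, where $\ws$ is unknown and $\eta_t$ is noise. Its regret is
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in D_t}x\tp\ws-x_t\tp\ws\Big).
\]
Standard algorithms such as OFUL \citep{oful} store a $d\times d$ matrix. \citet{soful} replaced this matrix by a Frequent Directions (FD) sketch with $m$ rows, which lowers the memory and the time per action to $\mathcal O(md)$. Let $\Lambda_k$ be the sum of all but the $k$ largest eigenvalues of $\sum_t x_tx_t\tp$, and let $\ve_m=\min_{k<m}\Lambda_k/(m-k)$ be the FD error. With unit regularization, their algorithm SOFUL satisfies
\begin{equation}\label{eq:soful}
R_T=\tO\Big((1+\ve_m)^{3/2}\big(m+d\ln(1+\ve_m)\big)\sqrt T\Big).
\end{equation}
\citet{cbscfd} improved this to
\begin{equation}\label{eq:cbscfd}
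R_T=\tO\Big(\big(\sqrt{m+d\ln(1+\ve_m)}+\sqrt{\ve_m}\big)\sqrt{mT}\Big),
\end{equation}
the best published bound we know of for a sketch of fixed size and changing decision sets. Since $m\ve_m\ge\Lambda_m$, both expressions are at least $m\sqrt T+\sqrt{\Lambda_mT}$, up to a constant. They are vacuous when $\Lambda_m$ is of order $T$, as happens for a flat spectrum. \citet{dbs} identify this as the main weakness of sketched bandits. They avoid it by letting the sketch grow, up to a cost of order $d^2$.

We show that the sketch need not grow. With $\tO(md)$ memory and time per action, and without knowing $\Lambda_m$, our algorithm achieves
\begin{equation}\label{eq:main}
R_T=\tO\Big(\sqrt{mT}+(\kappa\Lambda_m)^{1/4}\sqrt T\Big),\qquad \kappa=\min\{d,K,\Lambda_m\}.
\end{equation}
Up to logarithmic factors this is never larger than \eqref{eq:soful} or \eqref{eq:cbscfd}, because $\kappa\le\Lambda_m$. Our main interest is the case of many actions and a heavy tail, where $\kappa=d$. There, $m=1$ already gives regret $\tO(d^{1/4}T^{3/4})$. For example, if $T=d^2$, $K$ is polynomial in $d$ and the spectrum is flat, then \eqref{eq:soful} and \eqref{eq:cbscfd} are at least of order $T$, while \eqref{eq:main} is $\tO(T^{7/8})$.

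The difficulty with many actions is that a small sketch cannot tell which of them are poorly estimated. We address it by passing a few random vectors through the same linear recursion as the estimate. Their images bound the bias of the estimate at each action. A cascade of $\log K$ such estimators, each responsible for half of the remaining actions, then does the work of an optimal design without forming any $d\times d$ matrix.

Our second result is a lower bound. For every $\epsilon>0$, any policy that keeps $md$ bits between rounds, with $d/m\gg T^{\epsilon}$, has regret
\begin{equation}\label{eq:lb}
\Omega\Big(T^{-\epsilon}\big(\Lambda\min\{d/m,K,\Lambda\}\big)^{1/4}\sqrt T\Big)
\end{equation}
on some instance with $\Lambda_m\le\Lambda$. So at polynomial horizons the tail term of \eqref{eq:main} is optimal up to $T^{o(1)}$, for every $K$ if memory is nearly linear, and for $K\le d/m$ in general.

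The results have two limitations. First, when $K>d/m$ and $m$ is a power of $d$, a gap of at most $m^{1/4}$ remains between \eqref{eq:main} and \eqref{eq:lb}. Second, \eqref{eq:main} hides powers of $\ln K$ and concerns decision sets that are arbitrary but fixed in advance. The proofs of \eqref{eq:soful} and \eqref{eq:cbscfd} do not involve $K$ and also cover sets that react to the learner. For such sets \eqref{eq:main} cannot hold, since \citet{jin} proves a lower bound of order $K^{1/4}\sqrt{dT}$ for $K\le d$ and $T\ge d^2$, while \eqref{eq:main} with $m=d$ is $\tO(\sqrt{dT})$.

\paragraph{Additional related work.}
With quadratic memory, SupLinUCB has regret $\tO(\sqrt{dT})$, which is optimal for $T\ge d^2$ \citep{chu}. The same lower bound, applied in an $m$-dimensional subspace, shows that the term $\sqrt{mT}$ is necessary. \citet{yanga,yangb} avoid the spectral tail for a single unchanging set of $K$ actions, with worst-case regret $\tO(\sqrt{mKT})$. Gradient-based policies attain $\sqrt K\,T^{3/4}$ \citep{abelong,squarecb}, and \citet{abelong} prove a lower bound of order $K^{1/4}T^{3/4}$ when the dimension is unrestricted. Combined with gradient descent, the reductions of \citet{foster} and \citet{zhu} give at best $\sqrt d\,T^{3/4}$, and they handle $d\times d$ matrices in every round.

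Our algorithm borrows its independent layers from \citet{auer}, its exploration rates from \citet{abelong}, and its FD-preconditioned update from \citet{luo}. The random vectors resemble the norm estimates of \citet{spielman} and the randomized priors of \citet{osband}, and the cascade resembles repeated halving \citep{cohen}. Memory lower bounds are known for regression \citep{sharan} and convex optimization \citep{blanchard,menart}; that of \citet{blanchard} is also recursive. Ours composes a gadget along a tree in the manner of \citet{ggm}, and uses the heat-flow method of \citet{carlen}.

\section{Notation and preliminaries}
We write $\|x\|_V^2=x\tp Vx$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The orthogonal projection on a subspace $E$ is $\Pi_E$. The letter $C$ denotes constants that may change from line to line.

The learner knows $T,K\ge2$ and a confidence level $\delta\in(0,1)$. We put $\iota=\ln(KT/\delta)$, and $\tO$ hides powers of $\iota$. The sets $D_1,\dots,D_T$ are nonempty, have at most $K$ elements, and are fixed before play. They may depend on $\ws$. We normalize so that $\|\ws\|\le1$, all actions have norm at most $1$, and $\eta_t$ is $1$-subgaussian given everything that precedes it, including $x_t$. Other scales reduce to this one. Note that $\Lambda_m\le T$.

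\paragraph{Rounded rewards.}
Let $Y_{\max}=1+\sqrt{2\ln(T/\delta)}$. The learner clips $Y_t$ to $[-Y_{\max},Y_{\max}]$ and rounds the result at random to $\widetilde Y_t\in\{\pm Y_{\max}\}$, preserving its mean. This will let us treat the noise as independent across rounds.

\section{Sketching the estimate and its bias}
Algorithm~\ref{alg:est} keeps an FD sketch $S$ \citep{fd}, the mass $\mu$ that the sketch has discarded, an estimate $w$, and a matrix $P$ whose $q$ columns we call \emph{probes}. We write $\tV=S\tp S+\lambda I$.

\begin{algorithm}[h]
\caption{(Probed FD estimator)}\label{alg:est}
\begin{algorithmic}[1]
\Require $m\le d$, $\lambda\ge1$, $q$
\State $S$ is empty, $\mu=0$, $w=0$, and $P\in\R^{d\times q}$ has independent $N(0,1/q)$ entries
\For{each pair $(x,y)$ received}
\State $g\gets(\tV+xx\tp)^{-1}x$, \quad $w\gets w+(y-x\tp w)g$, \quad $P\gets P-gx\tp P$
\State Append the row $x\tp$ to $S$
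\If{$S$ has $3m$ rows}
\State Let $\rho$ be the $2m$-th largest eigenvalue of $SS\tp$
\State Replace each eigenvalue $\sigma$ of $S\tp S$ by $(\sigma-\rho)_+$, leaving $S$ with fewer than $2m$ rows
\State Add the decrease of $\|S\|_F^2$ to $\mu$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We maintain $(SS\tp+\lambda I)^{-1}$ by block inversion and apply $\tV^{-1}$ through the Woodbury identity. A singular value decomposition is needed at most once in $m$ updates. Hence the memory, the amortized update time, and the time to evaluate $x\tp w$, $\|x\|_{\tV^{-1}}$ and $\|P\tp x\|$ are all $\mathcal O((m+q)d)$.

Suppose that the estimator receives $(x_i,y_i)$ for $i=1,\dots,n$, where $y_i=x_i\tp\ws+\xi_i$ and the $x_i$ form a subsequence of the selected actions. Subscripts denote values after an update. Let $A_0=I$ and $A_i=(I-g_ix_i\tp)A_{i-1}$, so that $P_i=A_iP_0$. The next three statements are deterministic. The first two are standard for FD.

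\begin{proposition}\label{prop:mass}
$\mu_n\le2\Lambda_m$.
\end{proposition}

\begin{lemma}[Leverage scores]\label{lem:lev}
$\sum_{i\le n}\|x_i\|^2_{\tV_{i-1}^{-1}}\le6m\ln(1+n)+2\mu_n/\lambda$.
\end{lemma}

\begin{lemma}[Bias and noise]\label{lem:bias}
There are vectors $h_{n,i}$, depending only on $x_1,\dots,x_n$, such that
\begin{equation}\label{eq:dec}
w_n-\ws=-A_n\ws+\sum_{i\le n}\xi_ih_{n,i},\qquad \frac1\lambda A_nA_n\tp+\sum_{i\le n}h_{n,i}h_{n,i}\tp\preceq\tV_n^{-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:bias}
\sum_{i\le n}(x_i\tp A_{i-1}\ws)^2\le2\lambda,\qquad\sum_{i\le n}\|A_{i-1}\tp x_i\|^2\le2\lambda d.
\end{equation}
\end{lemma}

A confidence ellipsoid bounds the squared bias at $x$ by $\lambda\|x\|^2_{\tV^{-1}}$. These bounds can sum to order $\Lambda_m$ for every choice of $\lambda$, which leads to regret $\sqrt{\Lambda_mT}$. The sharper bounds $\|A\tp x\|^2$ sum to at most $2\lambda d$, whatever the spectrum. We cannot store $A$, but $\|P\tp x\|$ estimates $\|A\tp x\|$. Balancing $\lambda d$ against the noise term $\Lambda_m/\lambda$ gives $\sqrt{d\Lambda_m}$ in place of $\Lambda_m$.

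\section{Sketched elimination}
The probes are reliable only if they are independent of the actions sent to their estimator. In Algorithm~\ref{alg:main}, therefore, an estimator never chooses its own data. It samples uniformly from the actions passed to it, scores those on which it is at least about as accurate as on average, and passes on the others.

\begin{algorithm}[h]
\caption{(Sketched elimination)}\label{alg:main}
\begin{algorithmic}[1]
\Require $m\le d$, $\delta$. Set $\hL=1$, $J=\lceil\log_2K\rceil$, and $q=\lceil C\iota\rceil$ for a large absolute constant $C$
\State\label{line:start} $\hat\kappa\gets\min\{d,K,\hL\}$, \quad $\lambda\gets(\hL/\hat\kappa)^{1/2}$, \quad $\hat m\gets m+(\hat\kappa\hL)^{1/2}$
\State $\gamma\gets\min\{1/2,(\iota^3\hat m/T)^{1/2}\}$, \quad $\bar\ell\gets\lfloor\log_2(1/\gamma)\rfloor$
\State Start independent estimators $(\ell,j)$ for $\ell\le\bar\ell$ and $j\le J$
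\For{each remaining round $t$}
\State $\cA_1\gets D_t$
\For{$\ell=1,\dots,\bar\ell$}
\State $\cU\gets\cA_\ell$
\For{$j=1,\dots,J$, as long as $\cU\ne\emptyset$, using $\tV,w,P$ of estimator $(\ell,j)$}
\State With probability $p_\ell=2^\ell\gamma$: play a uniform $x_t\in\cU$, send $(x_t,\widetilde Y_t)$ to $(\ell,j)$, go to line~\ref{line:end}
\State Find all $x\in\cU$ for which $\|x\|_{\tV^{-1}}^2$ and $\|P\tp x\|^2$ are each at most $4$ times their average on $\cU$
\State Give these actions the score $\hat y(x)=x\tp w$ and remove them from $\cU$
\EndFor
\State $\cA_{\ell+1}\gets\{x\in\cA_\ell:\hat y(x)\ge\max_{\cA_\ell}\hat y-2^{-\ell}\}$
\EndFor
\State Play any $x_t\in\cA_{\bar\ell+1}$
\State\label{line:end} If some estimator has $\mu>2\hL$, double $\hL$ and restart from line~\ref{line:start} in the next round
\EndFor
\end{algorithmic}
\end{algorithm}

By Markov's inequality, fewer than half of the actions in $\cU$ survive a step. So $J$ steps score all of $\cA_\ell$.

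There are $\mathcal O(\iota^2)$ estimators. The sets $\cA_\ell$ and $\cU$ need not be stored, because they are determined by $\mathcal O(\iota^2)$ averages and maxima, each computable in one pass over $D_t$. Given read access to $D_t$, the algorithm thus uses $\tO(md)$ memory, $\tO(md)$ time per action, and $\tO(md)$ amortized time per update.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $m\in\{1,\dots,d\}$, Algorithm~\ref{alg:main} satisfies with probability at least $1-\delta$
\[
R_T\le C\iota^{9/2}\Big(\sqrt{mT}+\big(\Lambda_m\min\{d,K,\Lambda_m\}\big)^{1/4}\sqrt T\Big).
\]
\end{theorem}

\section{A lower bound for small memory}
A \emph{policy with $B$ bits} carries a state in $\{0,1\}^B$ from one round to the next. Within a round it may compute arbitrary measurable functions of its state, of $t$, of the whole set $D_t$, of a random seed of unlimited length and, after playing, of the reward.

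\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/4)$ there is $c_\epsilon>0$ with the following property. Let $2\le K\le\Lambda\le T$ and $m\ge1$ satisfy $Km\le c_\epsilon dT^{-\epsilon}$. For every policy with $md$ bits there are a unit vector $\ws$ and a fixed sequence of decision sets, each with at most $K$ actions of squared norm at most $\Lambda/T$, such that under standard Gaussian noise
\[
\E R_T\ge c_\epsilon T^{-\epsilon}(K\Lambda)^{1/4}\sqrt T .
\]
\end{theorem}

These instances have $\Lambda_m\le\Lambda$ whichever actions are selected. Applying the theorem with $\lfloor\min\{K,\Lambda,c_\epsilon dT^{-\epsilon}/m\}\rfloor$ actions, and adjusting $\epsilon$, gives \eqref{eq:lb} and the following statement.

\begin{corollary}
Let $d\le T\le d^{\mathcal O(1)}$ and $2\le\Lambda\le T$. On instances with $\Lambda_0\le\Lambda$, every policy with $d^{1+o(1)}$ bits has worst-case expected regret at least $T^{-o(1)}(\Lambda\min\{d,K,\Lambda\})^{1/4}\sqrt T$. For $K\ge d$ and $\Lambda=T$ this is $d^{1/4}T^{3/4-o(1)}$.
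\end{corollary}

As usual for sketching, we count the memory of Algorithm~\ref{alg:main} in real numbers. In comparing it with the lower bound, we count a number as polylogarithmically many bits.

\section{Proofs}
Sections~\ref{sec:tools} and~\ref{sec:upper} prove the regret bound. Sections~\ref{sec:info} and~\ref{sec:lower} prove the lower bound and can be read independently.

\subsection{Properties of the estimator}\label{sec:tools}
Put $W_i=\tV_{i-1}+x_ix_i\tp$ and $\Gamma_i=W_i-\tV_i\succeq0$. Then $\mu_n=\sum_{i\le n}\tr\Gamma_i$ and $I-g_ix_i\tp=W_i^{-1}\tV_{i-1}$. Let $z_i=\|x_i\|^2_{\tV_{i-1}^{-1}}$, which is at most $1$ because $\lambda\ge1$.

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
A shrinking step has $\|\Gamma_i\|\le\rho$ and $\tr\Gamma_i\ge2m\rho$. So $\Gamma=\sum_i\Gamma_i$ satisfies $\|\Gamma\|\le\mu_n/(2m)$. Also $\Gamma\preceq\sum_ix_ix_i\tp$. Let $E$ be the top $m$-dimensional eigenspace of the correlation matrix of all selected actions. Then $\mu_n=\tr(\Pi_E\Gamma)+\tr(\Pi_{E^\perp}\Gamma)\le\mu_n/2+\Lambda_m$.
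\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
We have $\det W_i=(1+z_i)\det\tV_{i-1}$. By concavity, $\ln\det W_i\le\ln\det\tV_i+\tr\Gamma_i/\lambda$. Summing,
\[
\sum_i\ln(1+z_i)\le\ln\det(\tV_n/\lambda)+\mu_n/\lambda\le3m\ln(1+n)+\mu_n/\lambda .
\]
Finally, $z\le2\ln(1+z)$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Unrolling $w_i-\ws=(I-g_ix_i\tp)(w_{i-1}-\ws)+\xi_ig_i$ gives the identity in \eqref{eq:dec}. Let $M_n$ be the left side of the matrix inequality. Then $M_0=\tV_0^{-1}$, and by induction
\[
M_i=W_i^{-1}\big(\tV_{i-1}M_{i-1}\tV_{i-1}+x_ix_i\tp\big)W_i^{-1}\preceq W_i^{-1}\preceq\tV_i^{-1}.
\]
For any $u$, put $u_i=A_iu$. The Sherman--Morrison formula gives
\[
\|u_i\|^2_{\tV_i}\le\|u_i\|^2_{W_i}=u_{i-1}\tp\tV_{i-1}W_i^{-1}\tV_{i-1}u_{i-1}=\|u_{i-1}\|^2_{\tV_{i-1}}-\frac{(x_i\tp u_{i-1})^2}{1+z_i}.
\]
Hence $\sum_i(x_i\tp A_{i-1}u)^2\le2\lambda\|u\|^2$. Take $u=\ws$ for the first bound in \eqref{eq:bias}, and sum over an orthonormal basis for the second.
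\end{proof}

\subsection{Proof of the regret bound (Theorem~\ref{thm:main})}\label{sec:upper}
We use a standard fact. If $X_t\in[0,1]$ is adapted with conditional means $\bar X_t$, then with probability at least $1-2e^{-u}$ all partial sums satisfy
\begin{equation}\label{eq:mart}
\textstyle\sum\bar X_t\le2\sum X_t+2u,\qquad\sum X_t\le2\sum\bar X_t+u .
\end{equation}
This is Ville's inequality for the supermartingales $\exp\sum(\bar X_t/2-X_t)$ and $\exp\sum(X_t-2\bar X_t)$.

\paragraph{Independent noise.}
Clipping moves the conditional mean of $Y_t$ by at most $\int_{Y_{\max}-1}^\infty2e^{-s^2/2}ds\le2\delta/T$. So the conditional probability that $\widetilde Y_t=Y_{\max}$ is within $\delta/(2T)$ of $(1+x_t\tp\ws/Y_{\max})/2$. At a cost of $\delta/2$ in probability, we may therefore assume that
\[
\widetilde Y_t=Y_{\max}\operatorname{sign}(x_t\tp\ws-Y_{\max}\omega)
\]
with a fresh $\omega$ uniform on $[-1,1]$. We give each estimator its own independent randomness: its initial probes and, for every round, a coin, a variable for sampling from $\cU$, and a variable $\omega$.

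An \emph{epoch} is the period during which $\hL$ has a given value. By Proposition~\ref{prop:mass}, a restart implies $\Lambda_m>\hL$. So there are at most $2+\log_2T$ epochs, and always
\begin{equation}\label{eq:guess}
\hL\le\max\{1,2\Lambda_m\}.
\end{equation}
Fix an epoch and condition on the past. We establish the probabilistic estimates for the process that continues this epoch to round $T$ without restarting. They then hold on the actual epoch, which is a prefix of that process. Each estimate fails with probability $e^{-C\iota}$, and there are polynomially many in $KT$. So all of them hold, in all epochs, with probability at least $1-\delta/2$.

\paragraph{Accuracy of one estimator.}
Order the estimators lexicographically and fix $f=(\ell,j)$. Let $\cU_t$ be the set passed to $f$ in round $t$, with $\cU_t=\emptyset$ if the round does not reach $f$. An estimator changes only when it plays, and what it receives is decided by its predecessors. By induction on the order, the whole sequence $(\cU_t)_{t\le T}$ is a function of the randomness of the predecessors of $f$. This is where we use that the decision sets are fixed.

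Condition on that randomness, and on the coins and sampling variables of $f$. The sets $\cU_t$ and the actions sent to $f$ are now deterministic. The noises $\xi_i$ of $f$ are independent, centered, and confined to intervals of length $2Y_{\max}$. Its initial probes are still Gaussian. For the state of $f$ at the start of round $t$, put
\[
v_t(x)=\|x\|^2_{\tV^{-1}},\qquad a_t(x)=\|A\tp x\|^2,\qquad b_t(x)=(x\tp A\ws)^2 .
\]
By \eqref{eq:dec}, $b_t\le a_t\le\lambda v_t\le1$. Hoeffding's inequality with \eqref{eq:dec}, and the chi-squared tail bounds, give for all $t$ and $x\in\cU_t$
\[
\big(x\tp(w-\ws)\big)^2\le C\iota^2v_t(x)+2b_t(x),\qquad\tfrac12a_t(x)\le\|P\tp x\|^2\le2a_t(x).
\]
Let bars denote averages over $\cU_t$, equal to zero if $\cU_t$ is empty. An action scored by $f$ has $v_t(x)\le4\bar v_t$ and $a_t(x)\le16\bar a_t$. It also has $b_t(x)\le K\bar b_t$. Therefore
\begin{equation}\label{eq:score}
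\big(\hat y(x)-x\tp\ws\big)^2\le C\big(\iota^2\bar v_t+\min\{\bar a_t,K\bar b_t\}\big).
\end{equation}

Now drop the conditioning. Whenever $f$ is reached, it is updated with probability $p_\ell$ at a uniform element of $\cU_t$. Sum over the rounds of the epoch except the last, so that $\mu\le2\hL$ throughout. Then \eqref{eq:mart}, Lemma~\ref{lem:lev} and \eqref{eq:bias} give
\[
p_\ell\sum_t\bar v_t\le C(m\iota+\hL/\lambda),\qquad p_\ell\sum_t\bar a_t\le C\iota\lambda d,\qquad p_\ell\sum_t\bar b_t\le C\iota\lambda .
\]
Recall that $\hL/\lambda=\lambda\hat\kappa\le\hat m$. It follows that $p_\ell\sum_t\min\{\bar a_t,K\bar b_t\}\le C\iota\hat m$. Indeed, if $\hat\kappa$ equals $d$ or $K$, use the second or third bound. Otherwise $\lambda=1$, so $\bar a_t\le\bar v_t$ and the first bound applies.

Let $e_{t,\ell}=\max_{x\in\cA_\ell}|\hat y(x)-x\tp\ws|$ if round $t$ completes layer $\ell$, and let $e_{t,\ell}=0$ otherwise. Summing \eqref{eq:score} over the $J$ estimators of the layer yields
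\begin{equation}\label{eq:err}
\sum_te_{t,\ell}^2\le CJ\iota^3\hat m/p_\ell .
\end{equation}

\paragraph{From accuracy to regret.}
Fix a round that completes layer $\ell$. Write $e=e_{t,\ell}$ and $r_\ell=\max_{\cA_\ell}x\tp\ws$. If $2e\le2^{-\ell}$, a best action of $\cA_\ell$ survives. Otherwise, the action with the highest score shows that $r_{\ell+1}\ge r_\ell-2e$. In both cases $r_{\ell+1}\ge r_\ell-4\cdot2^\ell e^2$. Moreover, each $x\in\cA_{\ell+1}$ has
\[
x\tp\ws\ge r_\ell-2e-2^{-\ell}\ge r_\ell-2\cdot2^{-\ell}-2^\ell e^2 .
\]
So a round that plays from $\cA_\ell$, for $1\le\ell\le\bar\ell+1$, has regret at most $4\cdot2^{-\ell}+4\sum_{i<\ell}2^ie_{t,i}^2$.

By \eqref{eq:mart}, at most $2Jp_\ell T+C\iota$ rounds end in layer $\ell\le\bar\ell$. Also $2^{-\bar\ell-1}\le\gamma$. The last round of the epoch costs at most $2$. By \eqref{eq:err}, the regret of the epoch is at most
\[
C\bar\ell J\big(\gamma T+\iota^3\hat m/\gamma\big).
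\]
This is at most $C\iota^{7/2}\sqrt{\hat mT}$ if $\gamma<1/2$. If $\gamma=1/2$, the same bound follows from $R_T\le2T$. Summing over the epochs and using \eqref{eq:guess} proves the theorem. \qed

\subsection{Information-theoretic tools}\label{sec:info}
Let $X$ take values in a sphere, a rotation group, or a product of these. Its \emph{deficiency} given $Z$ is
\[
\cD(X\mid Z)=\E\,\KL\big(\text{law of $X$ given $Z$}\,\big\|\,\text{uniform}\big).
\]
We use the chain rules
\[
\cD(X,Y\mid Z)=\cD(Y\mid Z)+\cD(X\mid Y,Z),\qquad\cD(X\mid Y,Z)=\cD(X\mid Z)+I(X;Y\mid Z).
\]
In particular, conditioning on a discrete $Y$ adds at most its entropy $H(Y)$. Passing $X$ through a channel that sends uniform laws to uniform laws cannot increase the deficiency. For an event $\cG$, let $\cD_\cG$ be $\P(\cG)$ times the deficiency under $\P(\cdot\mid\cG)$. If $\cG'\subseteq\cG$, revealing the indicator of $\cG'$ shows that $\cD_{\cG'}\le\cD_\cG+\ln2$.

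The aim of this section is to show that $bn$ nats of information about a rotation $G\in SO(n)$ let an observer of $Ga$ learn only about $b$ further nats about $a$.

\begin{lemma}\label{lem:heat}
Let $G\in SO(n)$ and $a$ be jointly distributed, with $n\ge2$. Let $y=y(a)$ be a unit vector with $\E[yy\tp\mid G]\preceq\sigma I$ almost surely. Then
\[
\sqrt{I(a;Gy)}\le\sqrt{I(a;G)}+\sqrt{2\sigma\,\cD(G)} .
\]
\end{lemma}
\begin{proof}
Assume that the right side is finite. Let $\partial_{ij}$ be the derivative along left multiplication by rotations of the $(i,j)$ plane. It acts on functions on $SO(n)$ and on the sphere. Let $H_t$ be the Brownian motion on $SO(n)$ with generator $\sum_{i<j}\partial_{ij}^2$, started at $I$ and independent of $(a,G)$. Put $G_t=H_tG$ and $s_t=G_ty$.

The \emph{score} of a density $f$ is the skew matrix $(\partial_{ij}\ln f)$. For skew $U$ put $|U|^2=\|U\|_F^2/2$, and note that $\|U\|\le|U|$. By de Bruijn's identity, on either space, the divergence of a law from uniform is the integral over $t\ge0$ of the mean of $|\text{score}|^2$ along this flow.

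Let $U_t$ and $U_t^a$ be the scores at $G_t$ of the law of $G_t$ and of its law given $a$. Let $V_t$ be the score at $s_t$ of the law of $s_t$ given $a$. Integration by parts gives $U_t=\E[U_t^a\mid G_t]$ and $V_t=\E[U_t^a\mid s_t,a]$. The first identity yields
\[
\int\E|U_t|^2dt=\cD(G),\qquad\int\E|U_t^a-U_t|^2dt=\cD(G\mid a)-\cD(G)=I(a;G).
\]
A score on the sphere has the form $V_t=zs_t\tp-s_tz\tp$ with $z\perp s_t$, so $|V_t|=\|V_ts_t\|$. By Jensen's inequality,
\[
I(a;Gy)\le\cD(Gy\mid a)=\int\E|V_t|^2dt\le\int\E\|U_t^as_t\|^2dt .
\]
Now $\|(U_t^a-U_t)s_t\|\le|U_t^a-U_t|$. Conditioning on $(G,H_t)$ gives $\E\|U_ts_t\|^2\le2\sigma\E|U_t|^2$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\begin{lemma}[Leakage]\label{lem:leak}
For each $\alpha\in(0,1)$ there is a constant $C$ such that the following holds for $n\ge2$, $0<\nu\le1/n$, $\Delta\le n$ and $b\ge1$. Let a unit vector $a\in\R^n$, a rotation $G\in SO(n)$, a variable $Z$ and an event $\cG$ satisfy
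\[
\P(\cG)\ge1/2,\qquad\cD_\cG(a\mid G,Z)\le\Delta,\qquad\cD_\cG(G\mid Z)\le bn .
\]
Let $\tilde s=Ga+\nu\zeta$ with an independent $\zeta\sim N(0,I)$. Then there is an event $\cG'\subseteq\cG$, determined by $(1_\cG,a,G,Z)$, with
\[
\P(\cG\setminus\cG')\le C(\Delta+b)/n,\qquad\cD_{\cG'}(a\mid\tilde s,Z)\le(1+\alpha)\Delta+Cb\ln(1/\nu).
\]
\end{lemma}
\begin{proof}
Condition on $\cG$ and divide $\Delta$ and $b$ by $\P(\cG)$. We may thus assume that $\cG$ is certain and $\Delta\le2n$. Let $N$ be a large integer depending only on $\alpha$.

\emph{Step 1: reduction to a bounded density.} Let $f$ be the density of $a$ given $(G,Z)$, relative to the uniform law. Put
\[
h_0=\lceil(\ln f(a))_+\rceil,\qquad h=h_0+\lceil-\ln\P(h_0\mid G,Z)\rceil,\qquad Z_1=(Z,h_0,h).
\]
Given $(G,Z_1)$, the density of $a$ is at most $e^h$. Since $f\ln f\ge-1$, we have $\E h_0\le\Delta+2$. A nonnegative integer variable with mean $u$ has entropy at most $1+\ln(1+u)$. Hence $\E h\le\E h_0+H(h_0)+1\le\Delta+C\ln n$, and $H(h_0,h)\le C\ln n$.

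Let $b_1$ be the least positive integer such that the law of $G$ given $Z_1$ has divergence at most $b_1n$ from uniform. It is a function of $Z_1$, and $\E b_1\le Cb$. Define $\cG'=\{h+Nb_1\le n/16\}$. Markov's inequality gives the claimed bound on its complement. From now on we condition on a value of $Z_1$ in $\cG'$. It suffices to prove
\begin{equation}\label{eq:goal}
\cD(a\mid\tilde s)\le(1+\alpha)h+Cb_1\ln(1/\nu),
\end{equation}
and then to average over $Z_1$.

\emph{Step 2: removing the large directions of $a$.} Let $E$ have dimension $k$. For a uniform unit vector $u$, Jensen's inequality and comparison with a Gaussian vector give $\E\exp(n\|\Pi_Eu\|^2/4)\le2^{k/2}$. Hence, if $E$ is a function of $G$,
\begin{equation}\label{eq:cap}
n\E\big[\|\Pi_Ea\|^2\mid G\big]\le4(h+k),\qquad\P\big(\|\Pi_Ea\|^2>1/2\mid G\big)\le e^{h+k-n/8}.
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=n\E[aa\tp\mid G]$. By \eqref{eq:cap}, the first $Nb_1$ of them sum to at most $\Psi=4(h+Nb_1)$. Since $\sum_{k=b_1}^{Nb_1}1/k\ge\ln N$, there is $k=k(G)\in[b_1,Nb_1]$ with
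\[
\sigma_k\le r^2:=\frac{\Psi}{k\ln N}.
\]
Thus $\Sigma\preceq FF\tp+r^2I$ for some $F\in\R^{n\times k}$ with $\|F\|_F^2\le kr^2\ln N$.

This Frobenius ball has an $r$-net in operator norm with at most $(C_0\ln N)^{nk}$ points, where $C_0$ is absolute. This follows by comparing volumes. The operator ball of radius $4\sqrt n$ has standard Gaussian measure at least $1/2$, and hence volume at least $(2\pi)^{nk/2}/2$. A Frobenius ball of radius $R$ has volume at most $(2\pi eR^2/(nk))^{nk/2}$. The disjoint operator balls of radius $r/2$ around an $r$-separated set lie in such a ball with $R=r\sqrt k(\sqrt{\ln N}+1/2)$.

Take a net point within $r$ of $F$. Let $E$ be a $k$-dimensional space containing its columns, determined by that net point. Then $\|\Pi_{E^\perp}\Sigma\Pi_{E^\perp}\|\le2r^2$. For $y=\Pi_{E^\perp}a/\|\Pi_{E^\perp}a\|$, \eqref{eq:cap} gives
\[
\big\|\E[yy\tp\mid G]\big\|\le4r^2/n+e^{-n/16}\le5r^2/n .
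\]
The last step holds for large $N$, because $r^2\ge4/\ln N$ and $n\ge16N$.

\emph{Step 3: counting information.} Let $Z_2=(k,E,G|_E)$, which is a function of $G$. Given $Z_2$, the rotation $G$ lies in a coset of $SO(n-k)$. Let $\Theta$ be the divergence of its conditional law from the uniform law on that coset. The chain rule gives
\[
\E[\Theta\mid k]\le\KL(\text{law of $G$ given $k$}\,\|\,\text{uniform})+nk\ln(C_0\ln N).
\]
The first term on the right has mean at most $b_1n+\ln n\le2b_1n$. As $k\ge b_1$,
\[
\E\big[r^2\Theta/n\big]\le\Psi\,\frac{2+\ln(C_0\ln N)}{\ln N}\le\frac{\alpha^2\Psi}{240}
\]
for large $N$. Apply Lemma~\ref{lem:heat} on $E^\perp$, conditionally on $Z_2$. With the inequality $(u+v)^2\le(1+\alpha/2)u^2+3v^2/\alpha$, it gives
\[
I(a;Gy\mid Z_2)\le(1+\alpha/2)I(a;G\mid Z_2)+\alpha\Psi/8 .
\]
Given $(Z_2,Gy)$, the unit vector $Ga$ lies in a known space of dimension $k+1$. The capacity of the Gaussian channel therefore bounds $I(a;\tilde s\mid Z_2,Gy)$ by $Nb_1\ln(1+\nu^{-2})$. Finally, $\cD(a\mid Z_2)+I(a;G\mid Z_2)=\cD(a\mid G)\le h$. Altogether,
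\begin{align*}
\cD(a\mid\tilde s)&\le\cD(a\mid Z_2)+I(a;Gy\mid Z_2)+I(a;\tilde s\mid Z_2,Gy)\\
&\le(1+\alpha/2)h+\tfrac\alpha2(h+Nb_1)+Nb_1\ln(1+\nu^{-2}),
\end{align*}
which proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{sec:lower}
In dimension $d_\star=\sqrt{K\Lambda}$, the bound would follow from $d_\star/K$ independent $K$-armed problems. We simulate these problems in dimension $d$. The parameter $\ws$ is expanded along a tree into many vectors, each of which looks nearly uniform to a policy with small memory. We construct a random instance independently of the policy, so we may fix the policy's seed. Constants $C$ may now depend on $\epsilon$.

\paragraph{Parameters.}
Fix an integer $\tau\ge4$ with $(\tau/2)^\epsilon\ge4e$. Let $L\ge0$ be the least integer with $(\tau/2)^L\ge4d_\star/d$. Since $d_\star/d\le\sqrt T$, we have
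\begin{equation}\label{eq:depth}
(4e)^L\le CT^{\epsilon/2}.
\end{equation}
Let $n$ be the least multiple of $K$ that is at least $d_\star/\tau^L$. If $L\ge1$, minimality gives $d<4T$ and $d_\star/\tau^L\ge d/(2\tau2^L)$, which is at least $K$ for small $c_\epsilon$. If $L=0$, then $d_\star\ge K$ as well. In both cases
\[
d_\star\le\tau^Ln\le2d_\star,\qquad2^Ln\le d/2 .
\]
Set $\nu=T^{-10}$, $\theta=\arcsin(\tau^{-1/2})$ and $\psi_j=\cos^{j-1}\theta\,\sin\theta$. Then $1/(e\tau)\le\psi_j^2\le1/4$ for $1\le j\le\tau$.

\paragraph{The tree.}
Take the $\tau$-ary tree of depth $L$. A node $v$ at depth $i$ holds a unit vector $s_v$ of dimension $2^{L-i}n$. The vector $s_\emptyset$ at the root is uniform, and $\ws=(s_\emptyset,1)/\sqrt2$, padded with zeros.

Let $v$ be an internal node with $s_v\in\R^{2n'}$. Draw a uniform unit vector $a\in\R^{n'}$. Draw $Q_0\in SO(2n')$ uniformly subject to $Q_0s_v=(a,0)$. For $j=1,\dots,\tau$, draw an independent uniform $G_j\in SO(n')$ and $\zeta_j\sim N(0,I)$, and put
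\[
Q_j=\begin{pmatrix}\cos\theta\,I&-\sin\theta\,G_j\tp\\ \sin\theta\,G_j&\cos\theta\,I\end{pmatrix}Q_{j-1},\qquad s_{vj}=\frac{G_ja+\nu\zeta_j}{\|G_ja+\nu\zeta_j\|}.
\]
Each $s_{vj}$ is marginally uniform. Let $X_j$ consist of the last $n'$ rows of $Q_j$, and let $c_j=s_v-\cos^{j-1}\theta\,Q_{j-1}\tp(a,0)$. Then $c_1=0$, $\|c_j\|\le2$, and $Q_j(s_v-c_j)=(\cos^j\theta\,a,\ \psi_jG_ja)$. Consequently
\begin{equation}\label{eq:step}
X_j(s_v-c_j)=\psi_jG_ja,\qquad c_{j+1}=c_j+\psi_jX_j\tp G_ja .
\end{equation}
We need a discrete version of $c_j$. Fix a $\nu$-net of the ball of radius $2$ with at most $(5/\nu)^d$ points. Let $\hat c_1=0$. Obtain $\hat c_{j+1}$ by projecting $\hat c_j+\psi_jX_j\tp s_{vj}$ on the ball and rounding to the net.

Starting from $F_\emptyset=I$, $o_\emptyset=0$ and $\phi_\emptyset=1$, define
\[
F_{vj}=X_jF_v,\qquad o_{vj}=o_v+\phi_vF_v\tp\hat c_j,\qquad\phi_{vj}=\phi_v\psi_j .
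\]
The rows of $F_v$ are orthonormal and $\|o_v\|\le4$. Let $e_v=\|F_v(s_\emptyset-o_v)-\phi_vs_v\|$. We have $\|s_{vj}-G_ja\|\le2\nu\|\zeta_j\|$. So \eqref{eq:step} gives
\[
e_{vj}\le e_v+\|\hat c_j-c_j\|+2\nu\|\zeta_j\|\le e_v+\sum_{i\le j}(2\nu\|\zeta_i\|+\nu),
\]
and hence
\begin{equation}\label{eq:approx}
\E e_v\le3L\tau\nu\sqrt d .
\end{equation}

\paragraph{The decision sets.}
Visit the leaves from left to right. At a leaf $v$, split the $n$ coordinates into $n/K$ blocks of size $K$. Let $s_v^{(i)}$ be the projection of $s_v$ on block $i$, and let $y_i=s_v^{(i)}/\|s_v^{(i)}\|$. Draw a uniform index $k^\star\le K$. Draw a uniform orthonormal basis $z_1,\dots,z_K$ of the block subject to $z_{k^\star}=y_i$. The block offers the actions
\[
\varsigma\,\big(F_v\tp z_k,\ -z_k\tp F_vo_v\big),\qquad k=1,\dots,K,
\]
where
\[
\varsigma=\min\bigg\{\frac15\sqrt{\frac\Lambda T},\ \frac{\sqrt2\,\beta}{\phi_v\|s_v^{(i)}\|}\bigg\},\qquad\beta^2=\frac{K\Lambda}{10^5\,nT(e\tau)^L}.
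\]
Their squared norms are at most $17\varsigma^2\le\Lambda/T$. There are $\tau^Ln/K\le2\sqrt{\Lambda/K}\le T$ blocks in all. Each lasts $T_0=\lfloor TK/(\tau^Ln)\rfloor$ rounds, so together they last at least $T/2$ rounds. The remaining rounds offer only the zero action. Note that $\beta^2T_0\le K/25$.

We first analyze an \emph{ideal} process, in which action $k$ has mean $\varsigma\phi_vz_k\tp s_v/\sqrt2$. This differs from its true mean by at most $e_v$. The ideal mean is zero for $k\ne k^\star$ and at most $\beta$ for $k^\star$. It equals $\beta$ for $k^\star$ whenever $\|s_v^{(i)}\|^2\ge K/(2000n)$. That event has probability at least $0.9$, because $\P(\chi_n^2>20n)\le0.05$ and $\P(\chi_K^2<K/100)\le(e/100)^{K/2}\le0.05$.

\paragraph{What the policy knows.}
Let $Z_v$ consist of $F_v$, $o_v$ and the state of the policy when it enters the subtree of $v$. We claim that every leaf has an event $\cG_v$ with
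\begin{equation}\label{eq:hidden}
\P(\cG_v)\ge0.95,\qquad\cD_{\cG_v}(s_v\mid Z_v)\le n/(200K).
\end{equation}
This is trivial if $L=0$, so let $L\ge1$.

Put $B=md+d\ln(5/\nu)$ and $b=2+B/n$. Since $n\ge d/(2\tau2^L)$, we have $b\le C2^Lm\ln T$. Let $C_1$ be the constant of Lemma~\ref{lem:leak} for $\alpha=1/\tau$. Define $\Delta_0=0$ and
\[
\Delta_{r+1}=(1+1/\tau)\Delta_r+C_1b\ln(1/\nu).
\]
Then $\bar\Delta:=\Delta_{L\tau}\le C(2e)^Lm\ln^3T$. By \eqref{eq:depth} and the hypothesis on $Km$,
\[
\frac{KL(\bar\Delta+b)}{n}\le\frac{C(4e)^LKm\ln^4T}{d}\le Cc_\epsilon .
\]
For small $c_\epsilon$, therefore, $\bar\Delta\le n/(200K)$, and $\pi:=C_1(\bar\Delta+b)/n$ satisfies $L\tau\pi\le0.05$.

For $v=(j_1,\dots,j_i)$, let $r(v)=\sum_l(j_l-1)\le L\tau$. We construct, by induction on the depth, events $\cG_v$ with
\[
\P(\cG_v)\ge1-r(v)\pi,\qquad\cD_{\cG_v}(s_v\mid Z_v)\le\Delta_{r(v)}.
\]
Each $\cG_v$ will be independent of the fresh randomness that generates the subtree of $v$ and its rewards from $s_v$. This implies \eqref{eq:hidden}. At the root we take the certain event.

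Fix an internal node $v$ and put $r=r(v)$. Let $M_j$ consist of $\hat c_{j+1}$ and the state of the policy on leaving child $j$, and let $M_0$ be empty. Each $M_j$ takes at most $e^B$ values. We find events $\cG_v=\cG_0\supseteq\cG_1\supseteq\cdots\supseteq\cG_{\tau-1}$ with
\begin{equation}\label{eq:inv}
\P(\cG_j)\ge1-(r+j)\pi,\qquad\cD_{\cG_j}(a\mid Z_v,M_j,Q_j)\le\Delta_{r+j}.
\end{equation}
If $s_v$ were uniform, $Q_0$ and $a$ would be independent and uniform. So $\cD_{\cG_v}(Q_0,a\mid Z_v)\le\Delta_r$, which gives \eqref{eq:inv} for $j=0$. It also gives $\cD_{\cG_v}(Q_j\mid Z_v)\le\Delta_r$ for all $j$, because $Q_j$ is an independent rotation of $Q_0$.

Assume \eqref{eq:inv} for $j-1$, and put $Z=(Z_v,M_{j-1},Q_j)$. The rotation $G_j$ is independent of $(a,Z_v,M_{j-1},Q_{j-1},1_{\cG_{j-1}})$. The map $(G_j,Q_{j-1})\mapsto(G_j,Q_j)$ is a bijection that preserves the uniform law. Hence
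\begin{align}
\cD_{\cG_{j-1}}(a\mid G_j,Z)&=\cD_{\cG_{j-1}}(a\mid Z_v,M_{j-1},Q_{j-1})\le\Delta_{r+j-1},\label{eq:a}\\
\cD_{\cG_{j-1}}(G_j\mid Z)&\le\cD_{\cG_{j-1}}(G_j,Q_j\mid Z_v,M_{j-1})\nonumber\\
&=\cD_{\cG_{j-1}}(Q_{j-1}\mid Z_v,M_{j-1})\le\Delta_r+B+\ln2\le bn'.\nonumber
\end{align}
Lemma~\ref{lem:leak} provides $\cG_j$, losing probability at most $\pi$, with $\cD_{\cG_j}(a\mid s_{vj},Z)\le\Delta_{r+j}$. Now $Z_{vj}$ is a function of $Z$. In the ideal process, all decision sets and rewards in the subtree of $vj$ are generated from $(Z_{vj},s_{vj})$ and fresh randomness. So $M_j$ is generated from $(Z,s_{vj})$ and fresh randomness, and \eqref{eq:inv} follows for $j$.

For each child $j\le\tau$, take $\cG_{vj}=\cG_{j-1}$. Given $G_j$, the channel from $a$ to $s_{vj}$ preserves the uniform law. So \eqref{eq:a} gives $\cD_{\cG_{vj}}(s_{vj}\mid Z_{vj})\le\Delta_{r+j-1}$, which completes the induction.

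\paragraph{Regret at a leaf.}
Let $\mathcal I_i$ consist of $Z_v$, the norms of all blocks of $s_v$, and $y_1,\dots,y_{i-1}$. For a uniform vector, the block directions are uniform and independent of each other and of the norms. The chain rule and \eqref{eq:hidden} therefore give $\sum_i\cD_{\cG_v}(y_i\mid\mathcal I_i)\le n/(200K)$. Consider replacing $y_i$ by an independent uniform direction. By Pinsker's inequality, this changes the law of $(\mathcal I_i,y_i)$ in total variation by at most $0.05+\sqrt{1/400}=0.1$, on average over the $n/K$ blocks.

Play in block $i$ is generated from $(\mathcal I_i,y_i)$ and fresh randomness. After the replacement, $k^\star$ is uniform and independent of the actions, of the gap, and of the policy's state at the start of the block. We now use the standard argument of \citet{acfs}. Let $n_k$ be the expected number of plays of action $k$ when all means in the block are zero. By Pinsker's inequality, the expected fraction of rounds in which $k^\star$ is played is at most
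\[
\frac1K\sum_k\Big(\frac{n_k}{T_0}+\frac\beta2\sqrt{n_k}\Big)\le\frac1K+\frac\beta2\sqrt{\frac{T_0}K}\le0.6 .
\]
Without the replacement, this fraction is at most $0.7$ on average over the blocks. The gap equals $\beta$ with probability at least $0.9$. So the expected ideal regret is at least
\[
0.2\,\beta\,\frac T2\ge\frac1{10}\sqrt{\frac{d_\star T}{2\cdot10^5\,e^L}}\ge C^{-1}T^{-\epsilon}(K\Lambda)^{1/4}\sqrt T .
\]

\paragraph{Return to the true rewards.}
Given the instance, let $\bar e$ be the sum over rounds of $e_v$ for the current leaf $v$. The noise is standard Gaussian, so the true and ideal processes are within $\bar e$ in total variation. On any sequence of actions the two regrets differ by at most $2\bar e$, and the ideal regret lies in $[0,T]$. By \eqref{eq:approx}, the expected regrets differ by at most $3(T+2)TL\tau\nu\sqrt d$. This is zero if $L=0$. Otherwise $T>d/4\ge1/(2c_\epsilon)$, and the difference is less than half of the bound above when $c_\epsilon$ is small. Some realization of the instance has at least the average regret, which proves the theorem. \qed

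\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{oful} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.
\bibitem[Abe and Long(1999)]{abelong} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Auer(2002)]{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 3, 2002.
\bibitem[Auer et~al.(2002)]{acfs} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem[Blanchard(2024)]{blanchard} M.~Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. \emph{FOCS}, 2024.
\bibitem[Carlen et~al.(2004)]{carlen} E.~A. Carlen, E.~H. Lieb, and M.~Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.}, 14, 2004.
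\bibitem[Chen et~al.(2020)]{cbscfd} C.~Chen, L.~Luo, W.~Zhang, Y.~Yu, and Y.~Lian. Efficient and robust high-dimensional linear contextual bandits. \emph{IJCAI}, 2020.
\bibitem[Chu et~al.(2011)]{chu} W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem[Cohen et~al.(2015)]{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Foster and Rakhlin(2020)]{squarecb} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster et~al.(2020)]{foster} D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem[Ghashami et~al.(2016)]{fd} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. \emph{SIAM J. Comput.}, 45, 2016.
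\bibitem[Goldreich et~al.(1986)]{ggm} O.~Goldreich, S.~Goldwasser, and S.~Micali. How to construct random functions. \emph{J. ACM}, 33, 1986.
\bibitem[Jin(2026)]{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem[Kuzborskij et~al.(2018)]{soful} I.~Kuzborskij, L.~Cella, and N.~Cesa-Bianchi. Efficient linear bandits through matrix sketching. arXiv:1809.11033, 2018.
\bibitem[Luo et~al.(2016)]{luo} H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. \emph{NIPS}, 2016.
\bibitem[Menart et~al.(2026)]{menart} M.~Menart, A.~Nikolov, and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Osband et~al.(2018)]{osband} I.~Osband, J.~Aslanides, and A.~Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
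\bibitem[Sharan et~al.(2019)]{sharan} V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem[Spielman and Srivastava(2011)]{spielman} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Wen et~al.(2026)]{dbs} D.~Wen, H.~Yin, X.~Zhang, P.~Zhao, L.~Zhang, and Z.~Wei. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. \emph{ICLR}, 2026. arXiv:2410.10258.
\bibitem[Yang et~al.(2026a)]{yanga} H.~Yang, H.~Xie, and D.~Lian. Efficient linear bandits via cluster-aware sketching. arXiv:2609.27594, 2026.
\bibitem[Yang et~al.(2026b)]{yangb} H.~Yang, H.~Xie, and D.~Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424, 2026.
\bibitem[Zhu et~al.(2022)]{zhu} Y.~Zhu, D.~J. Foster, J.~Langford, and P.~Mineiro. Contextual bandits with large action spaces: Made practical. \emph{ICML}, 2022.
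\end{thebibliography}
\end{document}
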